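# When Can Dependence Be Neglected in Empirical Estimates? A Zero–One Criterion for Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the distribution in a stochastic program with a Lipschitz loss is replaced by an empirical one, the worst-case error of the optimal value is a Wasserstein distance. For the $\mathcal L_1$ norm it is tempting to replace this distance by the sum of the marginal distances, which ignores the dependence between the components. We ask when, for an independent sample, the two quantities are asymptotically equal.

For thin tails this happens only if they coincide almost surely for every sample size, which is a geometric condition on the support. For tails of index $\alpha\in(1,2)$ we give a necessary and sufficient condition in every dimension $s\ge2$. If the marginal tails are regularly varying with convergent ratios and $\alpha<s/(s-1)$, it says that every tail dependence coefficient between the dominant tails exists and equals 0 or 1. The copula is otherwise arbitrary. For such marginals and all $\alpha\in(1,2)$, the same zero–one condition holds exactly when the two distances differ, on the scale of the marginal error, by a deterministic term.

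**Keywords:** Stochastic programming, empirical estimates, Wasserstein metric, marginal distributions, heavy tails, tail dependence.

**JEL classification:** C44
**AMS classification:** 90C15, 60F05, 60G70

## 1. Introduction

Economic decisions usually face several random factors at once, and their joint law is harder to handle than their individual laws. It is therefore useful to know when an error analysis may be carried out one factor at a time.

Let $\xi=(\xi_1,\dots,\xi_s)$ have distribution function $F$, law $P_F$, support $Z_F$ and marginals $F_i$. Consider the one-stage problem

$$\varphi(F)=\inf\{\mathbb E_F\,g_0(x,\xi)\mid x\in X\}\tag{1}$$

and its estimate $\varphi(F^N)$, where $F^N$ is an empirical distribution function. Let $\varphi(F)$ be finite, and let $g_0(x,\cdot)$ be Lipschitz with a constant $L$ for the $\mathcal L_1$ norm. Houda and Kaňková [11, Proposition 5] base their study of heavy tails on the inequality

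$$|\varphi(F)-\varphi(G)|\le L\sum_{i=1}^s\int_{-\infty}^{\infty}|F_i(t)-G_i(t)|\,dt,\tag{2}$$

and they point out that it takes no account of dependence. For $s\ge2$, (2) needs a further hypothesis. Take $g_0(x,z)=|z_1-z_2|$, with $F$ uniform on $\{(0,0),(1,1)\}$ and $G$ uniform on $\{(0,1),(1,0)\}$. The left side is 1 and the right side is 0.

In applications, however, $G$ is the empirical distribution of $F$ itself. Put

$$W_N=\sup_{\operatorname{Lip}f\le1}|\mathbb E_{F^N}f-\mathbb E_Ff|,\qquad S_N=\sum_{i=1}^s\int_{-\infty}^\infty|F_i^N-F_i|\,dt,\qquad \Gamma_N=W_N-S_N .$$

The Wasserstein distance $W_N$ is the smallest error bound valid for all problems (1) with $L=1$. The sum $S_N$ plays the same role for losses that are separable in $z$, as in simple recourse. Thus the gap $\Gamma_N\ge0$ is the price of dependence. We ask: *for which $F$ is $\Gamma_N$ negligible in comparison with $S_N$?*

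It turns out that heavy tails help. Dependence cannot be neglected even for independent normal components. It can be neglected for Pareto components of index $1<\alpha<s/(s-1)$ joined by a nondegenerate Gaussian copula, but not if the copula is Student's. Section 5 gives the exact criteria, and Sections 3 and 4 prepare their proofs.

## 2. Historical Survey

For $s=1$ we have $W_N=S_N$. Del Barrio, Giné and Matrán [2] found the limit laws in this case, including Poisson functionals for tails of index $\alpha\in(1,2)$. The marginal approach to stochastic programs is developed in [11] and [12]. For $s\ge2$ the classical sufficient condition for (2) is the following.

**Theorem 1 ([7], see also [1]).** *If $F$ and $G$ have finite first moments and a common copula, then their Wasserstein distance for the $\mathcal L_1$ norm is the sum of the marginal distances.*

An empirical distribution does not in general share a copula with $F$, so this does not decide our question. The order of $W_N$ has been studied extensively.

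**Theorem 2 ([9]).** *Let the sample be independent, $s\ge3$, and $\mathbb E\|\xi\|^q<\infty$ for some $q>1$, $q\ne s/(s-1)$. Then $\mathbb EW_N=O(N^{-1/s}+N^{1/q-1})$.*

The exponent $s/(s-1)$ already appears here. A bound on the order, however, cannot show whether $W_N/S_N$ tends to one. Limit theorems for transport costs are surveyed in [3]. We know of no earlier criterion for the asymptotic equality of $W_N$ and $S_N$.

**Remark.** Several of our tools have known sources.

- The connection between non-crossing cuts and trees goes back to [6], and Lemma 5(1) is closely related to the description of transport norms on trees in [10].
- Exchanging two optimizers for their minimum and maximum is a standard device of lattice programming [15].
- The Efron–Stein inequality was applied to transport costs in [4].
- Lemma 7 combines chaining [8] with a greedy choice of balls like that in [14].
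- Proposition 8 uses Le Cam's contiguity [16].

## 3. Definitions and Auxiliary Assertions

Throughout, $s\ge2$, $\|\cdot\|$ is the $\mathcal L_1$ norm, $B(z,r)$ is a closed ball and $\delta_z$ is a unit mass. A *signed coordinate* is one of the $2s$ functions $u(z)=\pm z_i$. We use the following assumptions.

- **A.1** $\mathbb E\|\xi\|<\infty$, and $F^N$ is determined by an independent sample $\xi^1,\dots,\xi^N$ from $F$.
- **A.2** (thin tails) $\int\sqrt{F_i(1-F_i)}\,dt<\infty$ for all $i$. A finite moment of order greater than 2 suffices.
- **A.3** (heavy tails) For some function $H$, regularly varying with index $-\alpha$, $1<\alpha<2$, the ratio $P\{\|\xi\|>x\}/H(x)$ stays bounded away from 0 and $\infty$ as $x\to\infty$.
- **A.4** For such a function $H$ and every signed coordinate $u$, the limit $c_u=\lim_{x\to\infty}P\{u(\xi)>x\}/H(x)$ exists and is finite, and some $c_u$ is positive.

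Assumption A.4 concerns only the marginals, and it implies A.3.

**Definition 3.** *Dependence is* negligible *for $F$ if $P\{W_N\le(1+\varepsilon)S_N\}\to1$ for every $\varepsilon>0$.*

**Definition 4.** *A set $K\subset\mathbb R^s$ is* cross-free *if, for all $i\ne j$ and $t,w\in\mathbb R$, it misses at least one of the four sets $\{\pm(z_i-t)>0,\ \pm(z_j-w)>0\}$.*

Curves that are monotone in each coordinate are cross-free, and so is the union of the coordinate axes.

Let $\mathcal F$ be the set of 1-Lipschitz functions vanishing at 0. All signed measures below are finite and have a finite first moment. For such a measure $\sigma$ define

$$W(\sigma)=\max_{f\in\mathcal F}\int f\,d\sigma,\qquad S(\sigma)=\sum_u\int_0^\infty|\sigma\{u>t\}|\,dt,\qquad\Gamma(\sigma)=W(\sigma)-S(\sigma).$$

Here $S(\sigma)$ is the same maximum taken over separable $f$. Equivalently, it is the sum of the one-dimensional functionals $W$ of the marginals of $\sigma$. Both $W$ and $S$ are seminorms that ignore mass at the origin. Moreover $S(\sigma)\le W(\sigma)\le\int\|z\|\,d|\sigma|$, with equalities if $\sigma$ has one sign. Hence

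$$\Gamma(\sigma)=0\ \text{ if }\sigma\text{ has one sign},\qquad|\Gamma(\sigma+\tau)-\Gamma(\sigma)|\le2W(\tau).\tag{3}$$

If $\sigma(\mathbb R^s)=0$, then $S(\sigma)=\sum_i\int_{\mathbb R}|\sigma\{z_i>t\}|\,dt$, and $W(\sigma)$ is the cost of an optimal plan from $\sigma^+$ to $\sigma^-$. The support of such a plan is cyclically monotone [17, Theorem 5.10]. The choice $\sigma=P_{F^N}-P_F$ gives $W_N$, $S_N$ and $\Gamma_N$.

**Lemma 5.** *Let $\sigma(\mathbb R^s)=0$.*

1. *If $\sigma$ is carried by a closed cross-free set, then $\Gamma(\sigma)=0$.*
2. *Let $u=\pm z_i$, $v=\pm z_j$ with $i\ne j$, and put $U_r=\{u>t+r\}$, $V_r=\{v>w+r\}$. If $\sigma(U_r)\ge0$, $\sigma(V_r)\ge0$ and $\sigma(U_r\cap V_r)\le-\kappa$ for $0<r<h$, then $\Gamma(\sigma)\ge2h\kappa$.*
3. *If $\pi$ truncates every coordinate to $[-R,R]$, then the image measure satisfies $\Gamma(\pi_\#\sigma)\le\Gamma(\sigma)$.*

*Proof.* Let $\gamma$ be an optimal plan. Put $\operatorname{out}(A)=\gamma(A\times A^c)$ and $\operatorname{in}(A)=\gamma(A^c\times A)$, so that $\operatorname{out}(A)-\operatorname{in}(A)=\sigma(A)$. Since

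$$\|z-z'\|=\sum_i\int_{\mathbb R}|1\{z_i>t\}-1\{z'_i>t\}|\,dt,\tag{4}$$

we obtain

$$\Gamma(\sigma)=2\sum_i\int_{\mathbb R}\min\big(\operatorname{in}\{z_i>t\},\operatorname{out}\{z_i>t\}\big)\,dt.\tag{5}$$

1\. Suppose that $\Gamma(\sigma)>0$. Then there are $i$, $t$ and pairs $(x,y),(x',y')$ in the support of $\gamma$ with $x_i,y_i'>t>y_i,x_i'$. Compare them with the pairs $(x,y'),(x',y)$ by means of (4), disregarding the finitely many thresholds equal to a coordinate of one of the four points.

A cut $\{z_j>w\}$ costs more after the exchange only if it separates $\{x,y\}$ from $\{x',y'\}$. For $j=i$ this is impossible, because both pairs straddle $t$. For $j\ne i$ it would put one point in each of the four sets of Definition 4. On the other hand, the cost of the cuts $\{z_i>w\}$ with $w$ near $t$ falls from 2 to 0. This contradicts cyclical monotonicity.

2\. For $U_r$ and $V_r$ the minimum in (5) is the inflow, and

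$$\operatorname{in}(U_r)+\operatorname{in}(V_r)\ge\operatorname{in}(U_r\cap V_r)\ge\kappa.$$

Integrate over $r\in(0,h)$.

3\. The cost of the image of $\gamma$ under $(\pi,\pi)$ exceeds $S(\pi_\#\sigma)$ by the part of (5) with $|t|<R$. ∎

**Remark.** If $K$ is not cross-free, choose one point of $K$ in each of the four sets. Let $z^1,z^2$ have the sign patterns $(+,-),(-,+)$, and let $z^3,z^4$ have the patterns $(+,+),(-,-)$. Part 2 gives

$$\Gamma(\sigma_*)>0\quad\text{for}\quad\sigma_*=\delta_{z^1}+\delta_{z^2}-\delta_{z^3}-\delta_{z^4}.\tag{6}$$

So (2) holds for all problems and all integrable laws on a closed set exactly when that set is cross-free.

The next lemma lets us separate the tail of a distribution from its bulk. Its bound does not depend on the total variation of $\rho$.

**Lemma 6.** *Let $\rho$ be a signed measure carried by $B(0,\theta)$. For every signed measure $\tau$ and every $y\in\mathbb R^s$,*

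$$\big|\Gamma(\tau+\rho+\delta_y)-\Gamma(\tau+\rho)-\Gamma(\tau+\delta_y)+\Gamma(\tau)\big|\le(2s+2)\theta.$$

*Proof.* Let $f,g\in\mathcal F$ attain $W(\tau+\rho+\delta_y)$ and $W(\tau)$, respectively. Set

$$\tilde f=\min(f,g+2\theta),\qquad\tilde g=\max(f-2\theta,g).$$

Then $\tilde f+\tilde g=f+g$. On $B(0,\theta)$ we have $f-g\le2\theta$, so $\tilde f=f$ and $\tilde g=g$ there. In particular $\tilde f,\tilde g\in\mathcal F$. Therefore

$$\begin{aligned}W(\tau+\rho)+W(\tau+\delta_y)&\ge\int\tilde f\,d(\tau+\rho)+\int\tilde g\,d\tau+\tilde g(y)\\&\ge W(\tau+\rho+\delta_y)+W(\tau)-2\theta.\end{aligned}$$

Replacing $(\tau,\rho)$ by $(\tau+\rho,-\rho)$ gives the opposite bound. The second difference of $W$ is thus at most $2\theta$ in absolute value. The same argument applies to each of the $s$ marginals. ∎

The bulk will be measured by the local spacing of a sample. For real $n>0$ put

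$$d_n(z)=\min\Big\{\|z\|,\ \inf\{r\ge0: P_F(B(z,r))\ge1/n\}\Big\}.$$

This function is 1-Lipschitz in $z$ and nonincreasing in $n$, and it tends to infinity with $\|z\|$.

**Lemma 7.** *Let A.1 hold, and let $\tau$ be the restriction of $N(P_{F^N}-P_F)$ to $B(0,R)$. With an absolute constant $C$,*

$$\mathbb EW(\tau)\le CN\sum_{j\ge0}10^{-j}\,\mathbb E\big[d_{N/100^j}(\xi);\ \|\xi\|\le4^{j+1}R\big].$$

*Proof.* Put $\mu=NP_F$, $V=B(0,R)$ and $r_j=d_{N/100^j}+\varepsilon$, where $0<\varepsilon\le R$. For each $j$ choose centres successively, starting with the origin. The next centre minimizes $r_j$ on the closed set of all $z$ such that $\|z-x'\|\ge3r_j(z)$ for every earlier centre $x'$.

The balls $B(x,r_j(x))$ around the centres are disjoint. Those with $x\ne0$ miss the origin, so they have $\mu$-mass at least $100^j$. Hence the procedure stops with a finite set $X_j$, and $X_j=\{0\}$ for large $j$. Let $p_j(z)$ be the first centre at distance less than $3r_j(z)$ from $z$.

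If $x\in X_j$ and $z\in B(x,r_j(x))$, then $r_j(z)\ge r_j(x)/2$. Otherwise $z$ would have been excluded by an earlier centre $x'$, and then $\|x-x'\|<\frac52r_j(x)$, which is impossible. Consequently

$$r_{j+1}(x)\le r_{j+1}(z)+r_j(x)\le3r_{j+1}(z)\quad\text{for }z\in B(x,r_j(x)).\tag{7}$$

Let $\pi_j=p_j\circ\dots\circ p_0$ and $e_j(z)=\|z-\pi_jz\|$. The Lipschitz property of $r_j$ gives $e_j\le4e_{j-1}+3r_j$, with $e_{-1}=0$. It follows that $\sum_j10^{-j}e_j\le5\sum_j10^{-j}r_j$. Also $\|\pi_jz\|+\varepsilon\le4^{j+1}(\|z\|+\varepsilon)$, so the ball of a nonzero centre in $\pi_j(V)$ lies in $B(0,4^{j+2}R)$.

Telescoping $f\in\mathcal F$ along $z,\pi_0z,\pi_1z,\dots$ yields

$$W(\tau)\le\int e_0\,d|\tau|+3\sum_{j\ge0}\ \sum_{x\in\pi_j(V)\setminus\{0\}}r_{j+1}(x)\,|\tau\{\pi_j=x\}|.$$

The first term has mean at most $6\int_Vr_0\,d\mu$. With $m_x=\mu(V\cap\{\pi_j=x\})$ we have

$$\mathbb E|\tau\{\pi_j=x\}|\le\sqrt{m_x}\le10^{-j}(m_x+100^j).$$

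By (7) and the disjointness of the balls, the $j$th inner sum has mean at most

$$10^{-j}\Big(\int_V(r_{j+1}+e_j)\,d\mu+3\int_{B(0,4^{j+2}R)}r_{j+1}\,d\mu\Big).$$

Sum over $j$ and let $\varepsilon\to0$. ∎

## 4. The Dependence Gap – Analysis

### 4.1. Arbitrary Tails

**Proposition 8.** *Let A.1 hold. If $Z_F$ is not cross-free, then there are no constants $\beta_N$ for which $\sqrt N(\Gamma_N-\beta_N)\to0$ in probability.*

*Proof.* Suppose that such constants exist, and put $G_N=\sqrt N(P_{F^N}-P_F)$. Take $z^1,\dots,z^4\in Z_F$ as in (6). Let $\nu_l$ be $P_F$ conditioned on $B(z^l,r)$, where $0<r\le1$.

*Step 1: perturbing the sample.* Let $\eta\ne0$ be a linear combination of the $\nu_l$ with total mass zero. It has a bounded density with respect to $P_F$. For large $N$, $Q_N=P_F+\eta/\sqrt N$ is a probability measure. The density of $Q_N^{\otimes N}$ with respect to $P_F^{\otimes N}$ has second moment $(1+c/N)^N\le e^c$ for some $c=c(\eta)$. By the Cauchy–Schwarz inequality, the assumed convergence also holds for the statistic $\Gamma(\tilde G_N)$, where $\tilde G_N$ is computed from a sample from $Q_N$ but is still centred at $P_F$.

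Let $m$ be the mass of $\eta^+$. Couple corresponding observations so that they agree except on an event of probability $m/\sqrt N$, on which they have the laws $\eta^-/m$ and $\eta^+/m$. There are $(m+o_P(1))\sqrt N$ exceptional pairs. The law of large numbers for $W$ on a bounded set gives $W(\tilde G_N-G_N-\eta)\to0$ in probability. By (3),

$$\Gamma(G_N+\eta)-\Gamma(G_N)\to0\quad\text{in probability}.\tag{8}$$

Put $R=1+\max_l\|z^l\|$ and $T_N=\sum_i\int_{-R}^R|G_N\{z_i>t\}|\,dt$. Then $\mathbb ET_N\le sR$ and

$$S(\eta)-2T_N\le S(G_N+\eta)-S(G_N)\le S(\eta).$$

For 1-Lipschitz $f$ let $\Delta(f)=W(G_N)-\int f\,dG_N\ge0$, and put $C=4sR+1$. Given finitely many measures $\eta$, (8) and Markov's inequality provide an $N$ and a sample for which all of them satisfy

$$S(\eta)-C\le\max_{\operatorname{Lip}f\le1}\Big(\int f\,d\eta-\Delta(f)\Big)\le S(\eta)+1.\tag{9}$$

Indeed, the middle term equals $W(G_N+\eta)-W(G_N)$.

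*Step 2: combining nearly optimal functions.* Put

$$\eta_k=\sum_{l\ne k}(\nu_l-\nu_k),\qquad\eta_*=\nu_1+\nu_2-\nu_3-\nu_4.$$

Fix $M>0$ and use (9) for $M\eta_k$, $2M\eta_k$ $(k=1,\dots,4)$ and $M\eta_*$. Let $f_k$ be a maximizer for $M\eta_k$, and put $x_k=M(\int f_k\,d\eta_k-S(\eta_k))$. Then $x_k-\Delta(f_k)\ge-C$ and $2x_k-\Delta(f_k)\le1$. Hence

$$\Delta(f_k)\le2C+1,\qquad x_k\ge-C.$$

We have $W(\nu_l-\delta_{z^l})\le r$ and $S\big(\sum_l(\delta_{z^l}-\delta_{z^k})\big)=\sum_l\|z^l-z^k\|$. Therefore

$$\sum_l\Big(\|z^l-z^k\|-f_k(z^l)+f_k(z^k)\Big)\le\varepsilon:=12r+C/M,$$

and every summand is nonnegative.

Let $g$ attain $W(\sigma_*)$, and set $f=\min_k\big(f_k-f_k(z^k)+g(z^k)\big)$. The last inequality gives $g(z^l)-\varepsilon\le f(z^l)\le g(z^l)$ for all $l$. The nonnegative functional $\Delta$ ignores constants, and

$$\Delta(\min(f',f''))+\Delta(\max(f',f''))=\Delta(f')+\Delta(f'').$$

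Thus $\Delta(f)\le4(2C+1)$. Now (9) for $M\eta_*$ gives

$$W(\sigma_*)-2\varepsilon-4r\le\int f\,d\eta_*\le S(\sigma_*)+4r+(8C+5)/M.$$

So $\Gamma(\sigma_*)\le32r+(10C+5)/M$. As $C$ depends on neither $r$ nor $M$, this contradicts (6). ∎

### 4.2. Heavy Tails: Fluctuations

Let A.1 and A.3 hold. Choose positive $a_N\to\infty$ with $NH(a_N)\to1$. This sequence is regularly varying with index $1/\alpha$. Put

$$\mu_N=N\,P\{\xi/a_N\in\cdot\},\qquad\sigma_N=\sum_{k=1}^N\delta_{\xi^k/a_N}-\mu_N.$$

Then $\Gamma(\sigma_N)=N\Gamma_N/a_N$, and similarly for $W$ and $S$. Fix $1<\alpha_1<\alpha<\alpha_2<2$. From now on $C$ denotes constants independent of $N$ and of the cutoff $\theta\in(0,1]$ used below. Potter's bounds [5, Theorem 1.5.6] give, for $r>0$ and $1\le n\le N$,

$$\mu_N\{\|z\|>r\}\le C\max(r^{-\alpha_1},r^{-\alpha_2}),\qquad a_n\le Ca_N(n/N)^{1/\alpha_2}.\tag{10}$$

We also have

$$\mathbb E|\sigma_N(A)|\le\min\big(2\mu_N(A),\sqrt{\mu_N(A)}\big).\tag{11}$$

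The counterpart of Definition 4 for the tail is the following condition.

**(T)** For all $u=\pm z_i$, $v=\pm z_j$ with $i\ne j$, and all $t,w,h>0$, the sets

$$Q_1=\{u>t+h,\,v<w\},\quad Q_2=\{u<t,\,v>w+h\},\quad Q_3=\{u>t+h,\,v>w+h\}$$

satisfy $\min_l\mu_N(Q_l)\to0$.

**Proposition 9.** *Let A.1 and A.3 hold. If (T) holds, then $\operatorname{Var}\Gamma(\sigma_N)\to0$. If $\Gamma(\sigma_N)-\beta_N\to0$ in probability for some constants $\beta_N$, then (T) holds.*

*Proof.* Let the superscript $\theta$ denote restriction to $\{\|z\|>\theta\}$, and put $D=\Gamma(\sigma_N)-\Gamma(\sigma_N^\theta)$. Moving one rescaled observation $y$ to the origin changes $D$ by at most

$$(2s+2)\min(\|y\|,\theta).\tag{12}$$

For $\|y\|\le\theta$ this follows from (3). For $\|y\|>\theta$ it is Lemma 6 with $\tau=\sigma_N^\theta-\delta_y$ and $\rho=\sigma_N-\sigma_N^\theta$.

The Efron–Stein inequality states that $\operatorname{Var}D\le\sum_k\mathbb E(D-D_k)^2$ whenever $D_k$ does not depend on the $k$th observation. With (10) and (12) it gives

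$$\operatorname{Var}D\le(2s+2)^2\int\min(\|z\|,\theta)^2\,d\mu_N\le C\theta^{2-\alpha_2}.\tag{13}$$

*Sufficiency.* Assume (T). We claim that for fixed $\theta$

$$\mathbb E\Gamma(\sigma_N^\theta)\to0.\tag{14}$$

By (10), every subsequence has a further subsequence along which $\mu_N^\theta$ converges weakly to a finite measure. Let $K$ be the support of the limit together with the origin.

The set $K$ is cross-free. If it were not, a small shift of the thresholds and a choice of signs would let us take $t,w>0$ in Definition 4. For small $h$ each of the open sets $Q_1,Q_2,Q_3$ would then meet the support of the limit. By the portmanteau theorem this contradicts (T).

Let $p$ be a measurable nearest-point map onto $K$. After adding a multiple of $\delta_0$, Lemma 5(1) gives $\Gamma(p_\#\sigma_N^\theta)=0$. By (3),

$$\mathbb E\Gamma(\sigma_N^\theta)\le4\int\operatorname{dist}(z,K)\,d\mu_N^\theta.$$

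The right side tends to zero along the subsequence, because $\|z\|$ is uniformly integrable by (10). This proves (14).

By (3), $0\le\Gamma(\sigma_N^\theta)\le2\int\|z\|\,d\mu_N^\theta$, which is bounded in $N$. Hence (14) also gives convergence to zero in mean square. Together with (13), this yields $\limsup_N\operatorname{Var}\Gamma(\sigma_N)\le C\theta^{2-\alpha_2}$. Let $\theta\to0$.

*Necessity.* Suppose that $\mu_N(Q_l)\ge\kappa>0$ for $l=1,2,3$ along a subsequence. Fix an integer $k\ge\sup_N\mu_N\{\|z\|>\min(t,w)\}$. Then fix $\theta<\min(t,w)$ so small that $4k(2s+2)\theta\le h\kappa$. Consider two events concerning the rescaled sample:

- $E_0$: no observation lies outside $B(0,\theta)$;
- $E_1$: exactly $2k$ observations lie outside $B(0,\theta)$, with $k$ in $Q_1$ and $k$ in $Q_2$.

By (10) and the multinomial formula, both probabilities have a positive lower limit along the subsequence. On $E_0$ we have $\Gamma(\sigma_N^\theta)=0$ by (3). On $E_1$ we have $\Gamma(\sigma_N^\theta)\ge2h\kappa$ by Lemma 5(2), again after balancing the mass at the origin.

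Couple the two conditional samples so that, up to order, they share $N-2k$ observations. By (12), their values of $D$ differ by at most $4k(2s+2)\theta\le h\kappa$. Their values of $\Gamma(\sigma_N)$ therefore always differ by at least $h\kappa$. But if $\Gamma(\sigma_N)-\beta_N\to0$ in probability, the same holds under both conditional laws, which is a contradiction. ∎

### 4.3. Heavy Tails: Mean Value

The mean of the gap also depends on the bulk of the distribution. The relevant condition is

$$\textbf{(B)}\qquad\lim_{\theta\to0}\ \limsup_{N\to\infty}\ \frac N{a_N}\,\mathbb E\big[d_N(\xi);\ \|\xi\|\le\theta a_N\big]=0.$$

**Proposition 10.** *Let A.1, A.3 and (T) hold. Then $\mathbb E\Gamma(\sigma_N)\to0$ if and only if (B) holds.*

*Proof.* Assume (B). By (3) and (14) it suffices to show that

$$\lim_{\theta\to0}\limsup_N\mathbb EW(\sigma_N-\sigma_N^\theta)=0.$$

Lemma 7 bounds this expectation by

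$$C\sum_{j\ge0}10^{-j}\,\frac N{a_N}\,\mathbb E\big[d_{N/100^j}(\xi);\ \|\xi\|\le4^{j+1}\theta a_N\big].\tag{15}$$

Each term vanishes in the double limit, by (B) applied with $\lfloor N/100^j\rfloor$ in place of $N$.

It remains to dominate the series. Condition (B), the bound $d_n(z)\le\|z\|$ and (10) give $\mathbb Ed_n(\xi)\le Ca_n/n$ for integers $n\ge1$. The second part of (10) then gives

$$\frac N{a_N}\,\mathbb Ed_{N/\ell}(\xi)\le C\ell^{1-1/\alpha_2}\qquad(\ell\ge1).$$

For $\ell>N$ we use here that $\mathbb E\|\xi\|<\infty$ and $N/a_N\le CN^{1-1/\alpha_2}$. The $j$th term of (15) is thus at most $C\cdot100^{j(1/2-1/\alpha_2)}$, which is summable since $\alpha_2<2$.

Conversely, let $\pi$ truncate the coordinates to $[-2\theta a_N,2\theta a_N]$, and let $f$ be the distance to the set $\{0,\pi\xi^1,\dots,\pi\xi^N\}$. Fix $z$ with $\|z\|\le\theta a_N$. The open ball with centre $z$ and radius $d_N(z)$ misses the origin, lies in the interior of the truncation cube, and has probability at most $1/N$. For $N\ge2$ it contains no observation with probability at least $1/4$. Hence $\mathbb Ef(z)\ge d_N(z)/4$.

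Use $f$ as a test function for $\pi_\#(P_F-P_{F^N})$. Lemma 5(3) and (11) give

$$\mathbb E\Gamma(\sigma_N)\ge\frac N{4a_N}\mathbb E\big[d_N(\xi);\|\xi\|\le\theta a_N\big]-2s\int_0^{2\theta}\sqrt{\mu_N\{\|z\|>t\}}\,dt.$$

By (10) the subtracted term is at most $C\theta^{1-\alpha_2/2}$. So $\mathbb E\Gamma(\sigma_N)\to0$ implies (B). ∎

**Lemma 11.** *Let A.1 hold.*

1. *If A.3 holds with $\alpha<s/(s-1)$, then (B) holds.*
2. *If $P_F$ has a density, then $W_N\ge cN^{-1/s}$ for some $c>0$. If moreover A.3 holds and $a_N=O(N^{1-1/s})$, then (B) fails.*

*Proof.* 1. Choose $\alpha_2<s/(s-1)$ and put $\bar d(z)=d_N(a_Nz)/a_N$. For $0<\varepsilon\le r$, the set $\{\|z\|\le r,\ \bar d>\varepsilon\}$ is covered by at most $(3r/\varepsilon)^s$ balls of radius $\varepsilon$ centred in it. Each has $\mu_N$-mass less than 1. With $m=\mu_N\{\|z\|>r/2\}$ we get

$$\int_{r/2<\|z\|\le r}\bar d\,d\mu_N\le\int_0^r\min\big(m,(3r/\varepsilon)^s\big)\,d\varepsilon\le6r\,m^{1-1/s}.$$

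By (10), the sum over $r=\theta,\theta/2,\dots$ is at most $C\theta^{1-\alpha_2(1-1/s)}$, which tends to zero with $\theta$.

2\. The maximal function of the density is finite almost everywhere. So there is a bounded set $V$, at positive distance from 0, such that $P_F(V)>0$ and $P_F(B(z,r))\le Cr^s$ for all $z\in V$ and $r>0$.

For small $c'$, any $N$ balls of radius $c'N^{-1/s}$ cover at most half of the mass of $V$. This gives the bound on $W_N$. Also $d_N\ge c'N^{-1/s}$ on $V$, which contradicts (B) when $a_N=O(N^{1-1/s})$. ∎

### 4.4. Relationship between Condition (T) and Tail Dependence

Let A.4 hold. Call $u$ *dominant* if $c_u>0$, and then put $\hat u=c_u^{-1/\alpha}u$. For dominant $u,v$, the *tail dependence coefficient* $\lambda_{uv}$ is the limit as $x\to\infty$, if it exists, of

$$\lambda_{uv}(x)=P\{\hat u(\xi)>x,\ \hat v(\xi)>x\}/H(x).$$

**Lemma 12.** *Under A.4, condition (T) holds if and only if, for all dominant $u,v$, the coefficient $\lambda_{uv}$ exists and equals 0 or 1.*

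*Proof.* The pairs $v=\pm u$ have coefficient 1 or 0 automatically. If $u$ or $v$ is not dominant, then $\mu_N(Q_3)\to0$. So let $u,v$ be dominant and belong to different coordinates.

We have $\mu_N\{\hat u>r\}\to r^{-\alpha}$, and likewise for $\hat v$. By regular variation of the marginal tails, $\lambda_{uv}(x')-\lambda_{uv}(x)\to0$ whenever $x\to\infty$ and $x'/x\to1$. Since $a_{N+1}/a_N\to1$, the limit points of $\lambda_{uv}(x)$ are those of $\lambda_{uv}(a_N)$, and they form an interval in $[0,1]$.

Suppose that this interval contains some $\lambda\in(0,1)$. Take $t=c_u^{1/\alpha}$, $w=c_v^{1/\alpha}$ and small $h$. Along a subsequence the masses of $Q_1,Q_2,Q_3$ are then close to $1-\lambda$, $1-\lambda$ and $\lambda$, so (T) fails. Thus (T) forces the interval to be $\{0\}$ or $\{1\}$.

Conversely, if $\lambda_{uv}=0$, then $\mu_N(Q_3)\to0$. If $\lambda_{uv}=1$, then for every $r>0$ the symmetric difference of $\{\hat u>r\}$ and $\{\hat v>r\}$ has $\mu_N$-mass tending to zero. Hence $\mu_N(Q_1)\to0$ when $c_u^{-1/\alpha}t\ge c_v^{-1/\alpha}w$, and $\mu_N(Q_2)\to0$ otherwise. ∎

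## 5. Main Results

For thin tails, asymptotic equality forces exact equality.

**Theorem 13.** *Let A.1 hold. The following are equivalent:*

1. *$Z_F$ is cross-free;*
2. *$W_N=S_N$ almost surely for every $N$;*
3. *$\sqrt N(\Gamma_N-\beta_N)\to0$ in probability for some constants $\beta_N$.*

*If A.2 also holds, these conditions are equivalent to negligibility of dependence.*

*Proof.* Lemma 5(1) gives $1\Rightarrow2$, and Proposition 8 gives $3\Rightarrow1$. Condition 2 implies both condition 3 and negligibility. Under A.2, $\sqrt N\,\mathbb ES_N\le\sum_i\int\sqrt{F_i(1-F_i)}\,dt<\infty$. Negligibility then implies condition 3 with $\beta_N=0$. ∎

For heavy tails, the fluctuations of the gap are governed by the tail alone.

**Theorem 14.** *Let A.1 and A.3 hold. The following are equivalent:*

1. *condition (T);*
2. *$\operatorname{Var}\Gamma_N=o(a_N^2/N^2)$;*
3. *$(N/a_N)(\Gamma_N-\beta_N)\to0$ in probability for some constants $\beta_N$.*

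*Dependence is negligible if and only if both (T) and (B) hold.*

*Proof.* The three equivalences follow from Proposition 9.

By (10) and (11), $\mathbb ES(\sigma_N)$ is bounded. For $R\ge1$, with probability at least $1-CR^{-\alpha_1}$ no rescaled observation lies outside $B(0,R)$. In that case $S(\sigma_N)\ge\mu_N\{\|z\|>s(R+1)\}$, which has a positive lower limit by A.3. So both $S(\sigma_N)$ and its reciprocal are bounded in probability, and negligibility is equivalent to $\Gamma(\sigma_N)\to0$ in probability.

By Proposition 9, this convergence implies (T) and $\operatorname{Var}\Gamma(\sigma_N)\to0$. Hence $\mathbb E\Gamma(\sigma_N)\to0$, and Proposition 10 gives (B). Conversely, (T) and (B) give $\mathbb E\Gamma(\sigma_N)\to0$ by Proposition 10. ∎

Under A.4 the criterion becomes explicit. If all coefficients are 0 or 1, the relation $\lambda_{uv}=1$ divides the dominant signed coordinates into classes $I_1,\dots,I_m$. Put $b_k=\sum_{u\in I_k}c_u^{1/\alpha}$. Let $Y_1,\dots,Y_m$ be independent copies of

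$$Y=\int_0^\infty\big|\mathcal N(t^{-\alpha})-t^{-\alpha}\big|\,dt,$$

where $\mathcal N$ is a Poisson process of unit rate. This is the type of limit found for $s=1$ in [2].

**Theorem 15.** *Let A.1 and A.4 hold.*

1. *Constants $\beta_N$ with $(N/a_N)(\Gamma_N-\beta_N)\to0$ in probability exist if and only if, for all dominant $u,v$, the coefficient $\lambda_{uv}$ exists and equals 0 or 1. In that case*
$$\frac N{a_N}(W_N-\mathbb EW_N)\longrightarrow_d\sum_{k=1}^mb_k(Y_k-\mathbb EY_k).$$
2. *If $\alpha<s/(s-1)$, dependence is negligible if and only if the same zero–one condition holds. In that case $(N/a_N)W_N\longrightarrow_d\sum_kb_kY_k$, and the means converge.*

*Proof.* The criteria follow from Theorem 14, Lemma 11(1) and Lemma 12. By Propositions 9 and 10, it remains to prove that $S(\sigma_N)\to_d\sum_kb_kY_k$ with convergence of the means.

By (10) and (11), $\mathbb E|\sigma_N\{u>t\}|$ is dominated by an integrable function of $t$. If $u$ is not dominant, its contribution to $S(\sigma_N)$ therefore tends to zero in mean. A dominant $u$ contributes $c_u^{1/\alpha}\int_0^\infty|\sigma_N\{\hat u>t\}|\,dt$.

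Up to sets of vanishing $\mu_N$-mass, the sets $\{\hat u>t\}$ with a given $t$ coincide within a class, and sets from different classes are disjoint. The Poisson limit theorem for multinomial counts shows that the finite-dimensional laws of the processes $\sigma_N\{\hat u>t\}$ converge jointly to those of $\mathcal N_k(t^{-\alpha})-t^{-\alpha}$, where $u\in I_k$ and the $\mathcal N_k$ are independent.

On a compact interval in $(0,\infty)$ these processes have total variation bounded in mean. So Riemann sums approximate the integrals in mean, uniformly in $N$. The domination controls the rest of the integrals, which proves convergence in law. For fixed $t$ the counts have bounded variances, so their mean absolute deviations converge. Dominated convergence then gives convergence of the means. ∎

**Corollary 16.** *Let A.1 hold and let $P_F$ have a density. Suppose that, for some $\alpha>1$, all limits $c_u=\lim_{x\to\infty}x^\alpha P\{u(\xi)>x\}$ exist, are finite and are not all zero. Let $(s,\alpha)\ne(2,2)$. Then dependence is negligible if and only if $\alpha<s/(s-1)$ and every tail dependence coefficient between dominant signed coordinates exists and equals 0 or 1.*

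*Proof.* For $\alpha<s/(s-1)$ apply Theorem 15. In the remaining cases dependence is not negligible:

- If $s/(s-1)\le\alpha<2$, take $a_N=N^{1/\alpha}$. Condition (B) fails by Lemma 11(2), and Theorem 14 applies.
- If $\alpha=2$ and $s\ge3$, then $\mathbb ES_N=O(N^{-1/2}\log N)$ by the binomial bound used in (11), whereas $W_N\ge cN^{-1/s}$.
- If $\alpha>2$, then A.2 holds. The set $Z_F$ has a Lebesgue density point, so it is not cross-free, and Theorem 13 applies. ∎

## 6. Examples

We apply the criteria to the marginal laws simulated in [11].

**Normal and Weibull marginals, and Pareto marginals with $\alpha=3$.** Here A.2 holds. Dependence is never negligible if there is a joint density, even when the components are independent. For comonotone components, $W_N=S_N$ exactly.

**Pareto marginals with $\alpha=1.8$ and a Gaussian copula.** Let $P\{\xi_i>x\}=x^{-1.8}$ for $x\ge1$, and let the correlation matrix be nonsingular. The coefficients between distinct components vanish [13]. For $s=2$ dependence is negligible, and

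$$N^{4/9}W_N\longrightarrow_dY_1+Y_2,$$

whatever the correlation. Let $q$ be a continuity point of this limit law. The probability that $|\varphi(F)-\varphi(F^N)|\le LqN^{-4/9}$ holds simultaneously for all problems (1) with constant $L$ then tends to $P\{Y_1+Y_2\le q\}$.

For $s\ge3$ we have $1.8>s/(s-1)$, and dependence is not negligible. Its effect on the scale $N^{-4/9}$ is nevertheless deterministic:

$$N^{4/9}(W_N-\mathbb EW_N)\longrightarrow_d\sum_{k=1}^s(Y_k-\mathbb EY_k).$$

**The same marginals with a nondegenerate Student copula.** Now the coefficients lie strictly between 0 and 1 [13]. Dependence is not negligible in any dimension $s\ge2$, and no deterministic correction of $S_N$ recovers $W_N$ up to $o_P(N^{-4/9})$.

## 7. Conclusion

For independent samples under A.2 or A.3, we have determined when the marginal error bound is asymptotically exact. With thin tails the support must be cross-free. With heavy tails the corresponding condition (T) concerns only the extreme observations. Under (T) the bulk adds only a deterministic term, which is negligible exactly under (B). For marginals satisfying A.4, condition (T) says that the dominant extremes are pairwise either asymptotically independent or completely dependent.

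Our criteria for negligibility do not cover all tails outside A.2 and A.3. In particular, the case $s=\alpha=2$ of Corollary 16 is left open. Dependent samples are not treated.

## References

[1] A. Alfonsi and B. Jourdain: A remark on the optimal transport between two probability measures sharing the same copula. *Statist. Probab. Lett.* **84** (2014), 131–134.

[2] E. del Barrio, E. Giné and C. Matrán: Central limit theorems for the Wasserstein distance between the empirical and the true distributions. *Ann. Probab.* **27** (1999), 1009–1071.

[3] E. del Barrio, A. González-Sanz, J.-M. Loubes and D. Rodríguez-Vítores: Distributional limit theory for optimal transport. arXiv:2505.19104, 2025.

[4] E. del Barrio and J.-M. Loubes: Central limit theorems for empirical transportation cost in general dimension. *Ann. Probab.* **47** (2019), 926–951.

[5] N. H. Bingham, C. M. Goldie and J. L. Teugels: *Regular Variation.* Cambridge University Press, Cambridge 1987.

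[6] P. Buneman: The recovery of trees from measures of dissimilarity. In: *Mathematics in the Archaeological and Historical Sciences*, Edinburgh University Press, Edinburgh 1971, 387–395.

[7] J. A. Cuesta-Albertos, L. Rüschendorf and A. Tuero-Díaz: Optimal coupling of multivariate distributions and stochastic processes. *J. Multivariate Anal.* **46** (1993), 335–361.

[8] R. M. Dudley: The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* **40** (1969), 40–50.

[9] N. Fournier and A. Guillin: On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* **162** (2015), 707–738.

[10] A. Godard: Tree metrics and their Lipschitz-free spaces. *Proc. Amer. Math. Soc.* **138** (2010), 4311–4320.

[11] M. Houda and V. Kaňková: Empirical estimates in economic and financial optimization problems. *Bull. Czech Econometric Soc.* **19** (2012), 29, 50–69.

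[12] V. Kaňková and M. Houda: Thin and heavy tails in stochastic programming. *Kybernetika* **51** (2015), 3, 433–456.

[13] A. J. McNeil, R. Frey and P. Embrechts: *Quantitative Risk Management.* Princeton University Press, Princeton 2005.

[14] R. R. Mettu and C. G. Plaxton: The online median problem. *SIAM J. Comput.* **32** (2003), 816–832.

[15] D. M. Topkis: Minimizing a submodular function on a lattice. *Oper. Res.* **26** (1978), 305–321.

[16] A. W. van der Vaart: *Asymptotic Statistics.* Cambridge University Press, Cambridge 1998.

[17] C. Villani: *Optimal Transport: Old and New.* Springer, Berlin 2009.
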